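# A ZERO–ONE LAW FOR OPTIMAL SEQUENTIAL RESPONSE OPTIMISATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Design points $x_k$ are chosen sequentially to maximise the expectation of $\sum_k w_kf(\theta,x_k)$, with $\theta$ unknown and the weights positive and summable. In two models we show that the quantity $H=\sup_k\sum_{j>k}w_j/w_k$ decides whether an exactly optimal Bayesian strategy learns. If $H=\infty$, the response almost surely comes arbitrarily close to its maximum. If $H<\infty$, as for every geometric discount, learning fails almost surely.

The first model is linear regression with normal errors and prior, and with arbitrary smooth regressors in any number of variables. When $H<\infty$ and the maximum is unique, interior, nondegenerate and satisfies a rank condition, the estimator is inconsistent. If in addition the regressors and their first two derivatives span the parameter space, as for quadratic surfaces, the response converges to a value strictly below the maximum. The second model has Bernoulli responses, a scalar design variable, a nonlinear unimodal curve determined by the location and height of its peak, and a smooth compactly supported prior. There too the limiting response is almost surely suboptimal when $H<\infty$.

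*Key words and phrases.* Bernoulli trials, dual control, incomplete learning, response optimisation, sequential design.

## 1. INTRODUCTION

We wish to maximise a response $f(\theta,x)$ over a compact set $\mathcal X\subset\mathbb R^q$, while $\theta\in\mathbb R^p$ is estimated from observations $y_k$ with mean $f(\theta,x_k)$. A strategy chooses $x_{k+1}$ measurably with respect to $\mathcal F_k=\sigma(y_1,\dots,y_k)$. Given a prior for $\theta$ and summable weights $w_k>0$, the problem posed in [5, 13] is

$$\text{maximise}\quad E\Big\{\sum_{k\ge1}w_kf(\theta,x_k)\Big\}.\tag{1.1}$$

Pronzato and Thierry [13] construct approximate solutions for a finite horizon. They also study penalised rules, one of which is known to find the maximum [12]. We ask whether the exact solution of (1.1) finds it. Throughout, $\{x_k\}$ is generated by an arbitrary optimal strategy, and "almost surely" (a.s.) refers to the joint law of $\theta$ and the observations. Put

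$$f^*(\theta)=\max_xf(\theta,x),\qquad R_k=f^*(\theta)-f(\theta,x_k),\qquad H=\sup_k\frac1{w_k}\sum_{j>k}w_j .$$

We call $H$ the effective horizon. Both types of observation in [13] are treated.

**Model L.** Here $f(\theta,x)=r(x)^\top\theta$, where $r$ is $C^4$ on $\mathbb R^q$ and $r(\mathcal X)$ spans $\mathbb R^p$. The errors are i.i.d. normal with known variance, which we scale to one. The prior is normal and nondegenerate. Write $G=\partial r/\partial x^\top$. We call $\theta$ *regular* if:

- $f(\theta,\cdot)$ has a unique maximiser $x^*(\theta)$, which is interior to $\mathcal X$;
- $A(\theta)=-\nabla_x^2f(\theta,x^*(\theta))$ is positive definite;
- the matrix $[r\ \ G]$ has rank $q+1$ at $x^*(\theta)$.

The regular values form an open set.

**Model B.** Here $y_k\in\{0,1\}$, $\mathcal X$ is an interval and $p=2$. The prior density $\pi$ is $C^\infty$ on $\mathbb R^2$ and positive almost everywhere on its compact support $\Theta$. Near $\Theta\times\mathcal X$, the function $f$ is $C^\infty$, with $0<f<1$ and $\nabla_\theta f\ne0$. For $\theta\in\Theta$, the curve $f(\theta,\cdot)$ has exactly one stationary point $x^*(\theta)$ in $\mathcal X$, which is an interior nondegenerate maximum. The map $\theta\mapsto(x^*(\theta),f^*(\theta))$ is injective on $\Theta$ and has a nonsingular Jacobian.

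We prove that $\liminf R_k=0$ a.s. when $H=\infty$. When $H<\infty$, we prove that $\lim R_k>0$ a.s. in Model B, and at regular $\theta$ in those instances of Model L where $r$ and its first two derivatives span $\mathbb R^p$. Inconsistency at regular $\theta$ is proved for every instance of Model L. For the weights $w_k=\exp(-k^a)$, the transition occurs exactly at the geometric case $a=1$.

It is classical that a discounting experimenter may fail to learn; see [16, 2] for bandits and [11, 4, 8, 1] for continuous actions. For certainty-equivalence rules, failure with positive probability is shown in [9, 3]. The closest work is that of Kaji, Kandori and Yamamoto [6]. They establish failure with probability one, at almost every regular parameter, for a regression with unknown intercept and slope, a scalar action, a normal prior and geometric discounting. We do not claim to contain their theorem, since our payoff is always the observed response. The new points here are the criterion on the weights, general regressors in any dimension, and a nonlinear binary model with a non-conjugate prior.

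Section 2 treats $H=\infty$ and collects common tools. Sections 3 and 4 treat $H<\infty$ in Models L and B respectively. Section 5 lists what remains open.

## 2. SOME ASYMPTOTIC RESULTS FOR BOTH MODELS

Write $\pi_k$, $E_k$, $\mathrm{Var}_k$ and $\mathrm{Cov}_k$ for the law of $\theta$ and for moments given $\mathcal F_k$, $k\le\infty$. Almost surely $\pi_k\to\pi_\infty$ weakly, and $\theta$ lies in the support of $\pi_\infty$. The submartingale $V_k=\max_xE_kf(\theta,x)$ converges to $V_\infty$ a.s. and in $L^1$. Let $\hat x_k$ attain this maximum.

In Model L, $\pi_k=\mathcal N(m_k,\Sigma_k)$. With $a_k=\Sigma_{k-1}r(x_k)$, $c_k=1+r(x_k)^\top a_k$ and $s_k=a_k/\sqrt{c_k}$,

$$m_k=m_{k-1}+s_k\xi_k,\qquad\Sigma_k=\Sigma_{k-1}-s_ks_k^\top.\tag{2.1}$$

The innovations $\xi_k$ are i.i.d. $\mathcal N(0,1)$. Strategies are exactly the $\mathcal X$-valued processes that are predictable for their filtration.

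In Model B, for bounded $\varphi$,

$$E_{k+1}\varphi(\theta)-E_k\varphi(\theta)=\xi_{k+1}\,\mathrm{Cov}_k\{\varphi(\theta),f(\theta,x_{k+1})\},\tag{2.2}$$

where $\xi_{k+1}=(y_{k+1}-p_k)/\{p_k(1-p_k)\}$ and $p_k=E_kf(\theta,x_{k+1})$. These are bounded martingale differences with $|\xi_k|\ge1$.

The increments in (2.1) and (2.2) tend to zero. Taking polynomials for $\varphi$, we get in both models, a.s.,

$$\mathrm{Var}_\infty f(\theta,x)=0\quad\text{at every cluster point $x$ of }\{x_k\}.\tag{2.3}$$

### 2.1. Unbounded effective horizon

**Theorem 2.1.** *In Model L or B, assume that $H=\infty$. Then $\sum_{j>k}w_jER_j/\sum_{j>k}w_j\to0$, and $\liminf R_k=0$ a.s. In Model L, also $m_k\to\theta$ a.s.*

*Proof.* Let $W_k(x)$ be the conditional expectation of the maximal posterior mean response after one more observation at $x$. Compare the optimal strategy with observing at $x$ and then holding the best point. This gives

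$$W_k(x)\le E_kV_\infty+\frac{w_{k+1}}{\sum_{j>k+1}w_j}\{V_k-E_kf(\theta,x)\}.$$

The fraction tends to zero along a subsequence, so $W_\infty(x)\le V_\infty$ for all $x$. Thus $\hat x_\infty$ remains a maximiser after any single further observation.

In Model L this means that $\{r(x')-r(\hat x_\infty)\}^\top\Sigma_\infty r(x)=0$ for all $x,x'$. With (2.3), we get $\Sigma_\infty=0$.

In Model B the point $\hat x_\infty$ is interior. Writing $f'=\partial f/\partial x$, we have $E_\infty f'(\theta,\hat x_\infty)=0$ and $\mathrm{Cov}_\infty\{f'(\theta,\hat x_\infty),f(\theta,x)\}=0$ for all $x$. Differentiating at $x=\hat x_\infty$ shows that $f'(\theta,\hat x_\infty)=0$ a.s., so that $\hat x_\infty=x^*(\theta)$.

In both cases $EV_k\to Ef^*(\theta)$. Comparison with holding $\hat x_k$ bounds the weighted average in the statement by $Ef^*(\theta)-EV_k$. Hence $ER_j\to0$ along a subsequence, and Fatou's lemma applies. □

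### 2.2. Bounded effective horizon

From now on $H<\infty$. With $\beta=H/(H+1)$,

$$w_l\le(H+1)\beta^{l-j}w_j,\qquad l\ge j.\tag{2.4}$$

Comparison with holding $\hat x_k$ gives (see [15] for bounds of this kind)

$$0\le V_k-E_kf(\theta,x_{k+1})\le H(E_kV_\infty-V_k)\longrightarrow0.\tag{2.5}$$

By (2.3), $f(\theta,x_k)\to V_\infty$. So $R_k$ converges, and when the maximiser is unique the limit is zero only if $x_k\to x^*(\theta)$.

We use the theorem of Robbins and Siegmund [14] in the following form. If $Z_k,b_k\ge0$ are adapted and $E_kZ_{k+1}\le Z_k+b_k$, then $Z_k$ converges a.s. on $\{\sum b_k<\infty\}$.

In one-step expansions, a coefficient $O(\cdot)$ of $\xi$ does not depend on $\xi$. The symbol $O^*(z)$ denotes a term bounded by $Cz(1+|\xi|)^C$. Fix $\gamma=0.995$, and fix $\vartheta>0$ with $(1+\vartheta)^2<(2-\gamma)(1-\vartheta)^2$. The next lemma is a perturbed form of the classical stabilisation by multiplicative noise [7].

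**Lemma 2.2.** *Let $\xi$ be an innovation of either model, and let $v\in\mathbb R^q$, $\ell>0$ and $0<t\le3$. Suppose that $|n-tv|\le\vartheta t|v|$ and*

$$v_+=v+\alpha\xi\{n+O(\ell)\}+\alpha^2O^*(\ell),\qquad\ell_+^2=\ell^2\{1+\alpha\xi O(1)+\alpha^2O^*(1)\}.$$

*Then, for small $\alpha>0$,*

$$E(|v_+|^2+\ell_+^2)^{\gamma/2}\le(|v|^2+\ell^2)^{\gamma/2}-c\alpha^2t^2|v|^\gamma+C\alpha^2\ell^\gamma .$$

*The constants $c,C>0$ and the bound on $\alpha$ do not depend on $v$, $\ell$ or $t$.*

*Proof.* Put $Z=|v|^2+\ell^2$, $b=\ell/\sqrt Z\le1$ and $X=(|v_+|^2+\ell_+^2)/Z-1$. Then

$$X=\alpha\xi\{2v^\top n/Z+O(b)\}+\alpha^2\xi^2|n|^2/Z+\alpha^2O^*(b).$$

For $X\ge-1$ we have $(1+X)^{\gamma/2}\le1+\gamma X/2-\gamma(2-\gamma)X^2/8+C|X|^3$. Therefore

$$E(1+X)^{\gamma/2}\le1+\frac\gamma2\alpha^2E\xi^2\Big\{\frac{|n|^2}Z-(2-\gamma)\frac{(v^\top n)^2}{Z^2}\Big\}+C\alpha^2(b+\alpha t^2).$$

Since $|n|^2/Z\le(1+\vartheta)^2t^2$ and $v^\top n/Z\ge(1-\vartheta)t(1-b^2)$, the term in braces is at most $-ct^2+Cb$. Finally, $Z^{\gamma/2}b\le\ell^\gamma$. □

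## 3. LINEAR RESPONSE OPTIMISATION WITH BOUNDED EFFECTIVE HORIZON

Fix a closed ball $\mathcal B$ of regular values. Extend $x^*(\cdot)$ and $A(\cdot)$ from a neighbourhood of $\mathcal B$ to bounded $C^2$ functions with bounded derivatives, keeping $A$ uniformly positive definite. In this section $\hat x_k$ means $x^*(m_k)$. Dropping the time index, put $A=A(m)$ and

$$\rho=r(\hat x),\qquad\Gamma=G(\hat x)A^{-1/2},\qquad d=\rho^\top\Sigma\rho,\qquad h=\Gamma^\top\Sigma\rho,\qquad P=\Gamma^\top\Sigma\Gamma,$$

$$\mu=\|P\|,\qquad u=(|h|^2+d^4)^{1/2}.$$

Thus $d$ and $|h|^2$ are the $D$- and $L$-optimum penalties of [13], evaluated at $\hat x$. The vector $h$ drives the motion of $\hat x$, and we shall show that it gets trapped near zero.

A time is *$\eta$-good* if $m\in\mathcal B$ and $\|\Sigma\|\le\eta^2$, where $\eta$ is always taken small. At such a time

$$hh^\top\preceq dP,\qquad 0<d,\mu\le C\eta^2,\qquad u\le C\eta\sqrt d .$$

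Unless otherwise stated, constants depend only on $r$, $\mathcal X$, $\mathcal B$ and $H$.

### 3.1. The optimal strategy near certainty equivalence

**Lemma 3.1.** *At an $\eta$-good time $k$, a.s.,*

$$e:=A^{1/2}(x_{k+1}-\hat x)=Kh+O(\sqrt d\,u),$$

*where $K$ is symmetric, commutes with $P$, and satisfies $\|K\|\le C$.*

*Proof.* Condition on the past and call the present time $0$. Symbols without an index refer to that time. Put $\delta_j=A^{1/2}(x_j-\hat x)$ and $\Delta_j=m_j-m$. The $\delta_j$ are bounded, and $r(x_j)=\rho+\Gamma\delta_j+O(|\delta_j|^2)$. From

$$a_1=\Sigma r(x_1),\qquad a_{j+1}=a_j/c_j+\Sigma_j\{r(x_{j+1})-r(x_j)\}\tag{3.1}$$

we obtain

$$|a_j|\le\sqrt d+C\eta^2\sum_{i\le j}|\delta_i|,\qquad|\Gamma^\top a_j|\le|h|+C\eta^2\sum_{i\le j}|\delta_i|.\tag{3.2}$$

*First-order condition.* Regard $s_i$ as a function of $x_1,\dots,x_i$, and put $S_{ij}=\partial s_i/\partial x_j^\top$. Differentiating the inverse information matrix gives

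$$S_{jj}=\Sigma_{j-1}G(x_j)+O(|a_j|),\qquad S_{ij}=O(|a_i|)\quad(i>j).$$

In particular $\|S_{ij}\|\le C\eta^2$. Perturb $x_j$ in an $\mathcal F_{j-1}$-measurable direction, keeping the other design points fixed as functions of the innovations. By (2.4) we may differentiate $\sum_lw_lE\,r(x_l)^\top m_{l-1}$ term by term. Wherever $x_j$ is interior, this yields $A^{-1/2}G(x_j)^\top m_{j-1}+T_j=0$, with

$$T_j=\sum_{l>j}\frac{w_l}{w_j}\sum_{i=j}^{l-1}E_{j-1}\big[\xi_iA^{-1/2}S_{ij}^\top\{r(x_l)-\rho\}\big].$$

Subtracting $\rho$ is allowed because $S_{ij}$ is $\mathcal F_{i-1}$-measurable. By Taylor's formula,

$$\delta_j=\Gamma^\top\Delta_{j-1}+T_j+O(|\delta_j|^2+|\delta_j||\Delta_{j-1}|).\tag{3.3}$$

This also holds when $x_j$ is on the boundary, since $|\delta_j|$ is then bounded below.

*Size of $\delta_j$.* By (2.5), $|\delta_j|^2\le C(\eta+|\Delta_{j-1}|)$. The remainder in (3.3) is therefore at most $|\delta_j|/2$ unless $|\Delta_{j-1}|$ exceeds a fixed constant. In all cases,

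$$|\delta_j|\le2|\Gamma^\top\Delta_{j-1}|+2|T_j|+C|\Delta_{j-1}|^4.$$

Choose $\lambda>1$ with $\lambda^2\beta<1$, and put $N=\sup_j\lambda^{-j}\|\delta_j\|_4<\infty$, where $\|\cdot\|_n$ is the $L^n$ norm. Using (2.4), (3.2) and $\|\delta_j\|_{16}\le C\|\delta_j\|_4^{1/4}$, we find

$$\|\Gamma^\top\Delta_j\|_4\le C\lambda^j(|h|+\eta^2N),\qquad\|T_j\|_4\le C\lambda^j\eta^2N,\qquad\|\Delta_j\|_{16}^4\le C\lambda^j(d^2+\eta^8N).$$

Hence $N\le Cu$. It follows that $\delta_j$ and $\Gamma^\top a_j$ are $O(\lambda^ju)$ in $L^4$. Likewise $a_j$, $\Delta_j$ and $\Sigma-\Sigma_j$ are $O(\lambda^j\sqrt d)$ in $L^4$.

*Components of $\delta_j$.* Write $\approx$ for equality up to $O(\lambda^{2j}\sqrt d\,u)$ in $L^2$. Summing (3.1) and using Hölder's inequality gives $\Gamma^\top s_j\approx h+P\delta_j$. With the formulae for $S_{ij}$, equation (3.3) becomes

$$\delta_j\approx\sum_{i<j}\xi_i(h+P\delta_i)+P\sum_{l>j}\frac{w_l}{w_j}E_{j-1}(\xi_j\delta_l).$$

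For a unit eigenvector $b$ of $P$, the number $N_b=\sup_j\lambda^{-2j}\|b^\top\delta_j\|_2$ thus satisfies $N_b\le C(|b^\top h|+\mu N_b+\sqrt d\,u)$. As $\mu$ is small, $|b^\top e|\le C(|b^\top h|+\sqrt d\,u)$. We can therefore choose $K$ diagonal in an eigenbasis of $P$. □

**Lemma 3.2.** *Consider an $\eta$-good time $k$. Write $\xi=\xi_{k+1}$, $s=s_{k+1}$ and $L=I+PK$, and mark values at time $k+1$ by $+$. Then $c_{k+1}=1+d\{1+O(\eta)\}$, $|\Gamma^\top s|\le Cu$, and*

$$\begin{aligned}
d_+&=d-d^2+\xi\{2|h|^2+O(\eta u^2)\}+O^*\{d(\eta d+\mu^2)\},\\
h_+&=(1-d)h+\xi\{PLh+O(\eta\sqrt d\,u)\}+O^*\{\eta(\mu\sqrt d+d)u\},\\
P_+&=P+\xi\,O\{\eta(\mu\sqrt d+\sqrt\mu\,u)\}+O^*(u^2+\eta\mu d),\\
\hat x_+&=\hat x+\xi\,O(u)+O^*(\eta\sqrt d\,u).
\end{aligned}$$

*Proof.* Lemma 3.1 and $r(x_{k+1})=\rho+\Gamma e+O(u^2)$ give the formula for $c_{k+1}$, and

$$g:=\Gamma^\top s=Lh+O(\eta\sqrt d\,u),\qquad\rho^\top s=d\{1+O(\eta)\},\qquad|s|\le C\eta\sqrt d .$$

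Consequently

$$\rho^\top\Sigma_+\rho=d-d^2+O(\eta d^2),\quad\Gamma^\top\Sigma_+\rho=(1-d)h+O(\eta du),\quad\Gamma^\top\Sigma_+\Gamma=P-gg^\top.$$

The stationarity equation for $x^*$ gives

$$A^{1/2}\{x^*(m+\Delta)-\hat x\}=\Gamma^\top\Delta+O(|\Gamma^\top\Delta||\Delta|+|\Delta|^8),$$

where the last term covers large $\Delta$. Hence $\iota:=A^{1/2}(\hat x_+-\hat x)=\xi g+O^*(\eta\sqrt d\,u)$, and

$$\rho_+=\rho+\Gamma\iota+O^*(u^2),\qquad\Gamma_+=(\Gamma+B_1)(I+B_2).$$

Here $B_1=\xi O(u)+O^*(\eta\sqrt d\,u)$ comes from the change in $G$, and $B_2=\xi O(\eta\sqrt d)+O^*(\eta^2d)$ comes from the change in $A$. It remains to multiply out $d_+$, $h_+$ and $P_+$. The cross terms are bounded by means of

$$|\Sigma_+\rho|\le\eta\sqrt d,\qquad\|\Sigma_+\Gamma\|\le\eta\sqrt\mu,\qquad u^2\le\mu d+d^4,\qquad\sqrt{\mu d}\,u\le\mu d+u^2.\qquad\square$$

### 3.2. Reaching a trap and staying in it

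Let $\mathcal L_k=\{m_j\in\mathcal B\text{ for all }j\ge k,\ \Sigma_\infty=0\}$. We shall show that these events are null.

**Lemma 3.3.** *There is a constant $\kappa_0$ such that, a.s. on $\mathcal L_n$, $d_k\le\kappa_0\mu_k^2$ infinitely often.*

*Proof.* Take $\kappa_0$ large. At a good time with $d>\kappa_0\mu^2$, Lemma 3.2 gives $E_kd_+\le d(1-0.9d)$. Also $\det\Sigma/\det\Sigma_+=c_{k+1}\le1+1.1d$. So $d/(\det\Sigma)^{3/4}$ satisfies the supermartingale inequality at such times.

If all large times are of this kind, that ratio is bounded. The rank condition and Hadamard's inequality give $\det\Sigma\le Cd\mu\le Cd^{3/2}$. Hence $d=O(d^{9/8})$, which contradicts $0<d\to0$. □

For the next two lemmas, call the starting time $0$ and rescale by $\alpha=\mu_0$:

$$\tilde P=P/\alpha,\qquad\tilde d=d/\alpha^2,\qquad\tilde h=h/\alpha^{3/2},\qquad\tilde u=u/\alpha^{3/2},\qquad z=\tilde d^{1/2}\tilde u.$$

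At good times with $\|\tilde P\|\le2$ and $\tilde d$ bounded, we have $\tilde u^2\le Cz\le C\tilde d$, and Lemma 3.2 reads

$$\begin{aligned}
\tilde d_+&=\tilde d+\alpha\xi\{2|\tilde h|^2+O(\eta\tilde u^2)\}+\alpha^2O^*(\tilde d),\\
\tilde h_+&=(1-\alpha^2\tilde d)\big[\tilde h+\alpha\xi\{\tilde PL\tilde h+O(\eta z)\}+\alpha^2O^*(\eta z)\big],\\
\tilde P_+&=\tilde P+\alpha\xi\,O(\eta\tilde d^{1/2})+\alpha^2O^*(\tilde u^2+\eta\tilde d),\\
\hat x_+&=\hat x+\sqrt\alpha\,\{\alpha\xi\,O(\tilde u)+\alpha^2O^*(z)\}.
\end{aligned}\tag{3.4}$$

**Lemma 3.4.** *Put $\kappa_1=32(\kappa_0+1)$. For each $\varepsilon>0$ there is $c(\varepsilon)>0$ such that the following holds for small $\eta$. From an $\eta$-good time with $d\le\kappa_0\mu^2$, the process has conditional probability at least $c(\varepsilon)$ of reaching a time at which either $m\notin\mathcal B$, or*

$$d\le\kappa_1\mu^2\quad\text{and}\quad|h|\le\varepsilon\mu^{3/2}.\tag{3.5}$$

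*Proof.* Let $n=\lceil t_0/\alpha^2\rceil$, with $t_0$ a small constant. Let $\tau$ be the first time at which $m\notin\mathcal B$, or $|\tilde h|\le\varepsilon/3$, or one of the following three failures occurs:

$$\tilde d>8(\kappa_0+1),\qquad\|\tilde P-\tilde P_0\|>1/2,\qquad k=n.$$

Let $\mathbb Q$ be the law under which $\xi_1,\dots,\xi_n$ are i.i.d. $\mathcal N(-b\alpha,1)$. Take $\eta$ so small that $b\eta\le1$, $b\alpha\le1$ and $\alpha^2\le t_0$. For $t_0$ small, independently of $b$, (3.4) gives

$$E_{\mathbb Q}\tilde d_\tau+2b(\varepsilon/3)^2\alpha^2E_{\mathbb Q}\tau\le\kappa_0+Ct_0\le\kappa_0+1,\qquad E_{\mathbb Q}\|\tilde P_\tau-\tilde P_0\|\le C\sqrt{t_0}\le1/16.$$

For $b=b(\varepsilon)$ large, each failure has $\mathbb Q$-probability at most $1/8$. If none occurs, then $\mu_\tau\ge\alpha/2$ and $\tau$ is a time of the required kind. The likelihood ratio of $\mathbb Q$ has second moment at most $\exp(2b^2t_0)$. By the Cauchy–Schwarz inequality we may take $c(\varepsilon)=\frac14\exp(-2b^2t_0)$. □

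**Lemma 3.5.** *There is $\varepsilon>0$ such that $\mathrm{Prob}(\mathcal L_k\mid\mathcal F_k)\le1/2$ at every $\varepsilon$-good time $k$ satisfying (3.5).*

*Proof.* Suppose not. Then there is a sequence of conditional laws, all obeying Lemmas 3.1 and 3.2 with the same constants, along which

$$\eta\to0,\qquad\tilde h_0\to0,\qquad\tilde d_0\le\kappa_1,\qquad\mathrm{Prob}(\mathcal L_0)>1/2.$$

The symbol $o(1)$ refers to this sequence. We may assume that $\tilde P_0$ converges. Let $t_*$ be the smallest positive eigenvalue of its limit.

Fix a small $\zeta>0$, depending on $t_*$. Let $\tau$ be the first time $k$ at which $m_k\notin\mathcal B$ or one of the following holds:

$$|m_k-m_0|>\sqrt\eta,\qquad|\hat x_k-\hat x_0|>\sqrt\alpha,\qquad z_k>\zeta^2,\qquad\alpha^2\sum_{j<k}z_j^\gamma>\zeta.\tag{3.6}$$

*Step 1: a bound on $\tilde d$.* If $|x-\hat x_0|\le C\sqrt\alpha$, Taylor's formula gives $r(x)^\top\Sigma_0r(x)\le C\alpha^2$. For $k<\tau$ this applies to $\hat x_k$, so that $\tilde d_k\le C$. By Lemma 3.1 it then applies to $x_{k+1}$.

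We use the usual determinant argument (see [10]). Discarding observations increases variances. So, over any $n$ indices $k<\tau$, the product of the $c_{k+1}$ is at most $(1+Cn\alpha^2)^p$. The $n$-th largest $\tilde d_k$ is thus at most $C\log(1+Cn\alpha^2)/(n\alpha^2)$. Hence

$$\alpha^2\sum_{k<\tau}\tilde d_k^{\,a}\le C_a\qquad\text{for every }a>1.\tag{3.7}$$

*Step 2: the spectrum of $\tilde P$.* For $k<\tau$ we have $\Gamma_k=\{\Gamma_0+O(\sqrt\alpha)\}\{I+O(\sqrt\eta)\}$. Therefore

$$\tilde P_k=\tilde P_0-\alpha^{-1}\sum_{j\le k}\Gamma_0^\top s_js_j^\top\Gamma_0+o(1).$$

Now $|\Gamma_0^\top s_j|\le C(u_{j-1}+\sqrt\alpha\,|s_j|)$ and $\sum|s_j|^2\le p\eta^2$. The subtracted matrix is thus nonnegative definite with trace at most $C\zeta+o(1)$. It follows that $\|\tilde P_k\|\le2$, and that each eigenvalue $\lambda_i$ of $\tilde P_k$ is either at least $t_*/2$ or at most some $t_1=o(1)$.

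Let $\tilde h_i$ be the corresponding component of $\tilde h$. If $\lambda_i\ge\min(t_*/2,\tilde d^{1/12})$, then $\tilde d^{1/2}|\tilde h_i|\le C_*\lambda_i^6|\tilde h_i|$, where starred constants may depend on $t_*$. Otherwise $\tilde h_i^2\le\lambda_i\tilde d\le t_1^{1/2}\tilde d^{25/24}$. Since $\tilde u^2=|\tilde h|^2+\alpha^5\tilde d^4$, we obtain

$$z\le C_*|\tilde P^6\tilde h|+o(1)\,\tilde d^{49/48}.\tag{3.8}$$

*Step 3: a Lyapunov function.* Let $\phi$ be smooth and supported in $[1-\vartheta/2,1+\vartheta/2]$, with $\phi(1)=1$. Define

$$v_t=\phi(\tilde P/t)\tilde h,\qquad\ell_t=\zeta t^{-2}z,\qquad F=\int_0^3t^2(|v_t|^2+\ell_t^2)^{\gamma/2}\,dt .$$

By Fourier inversion, the map $M\mapsto\phi(M/t)$ on symmetric matrices has first and second derivatives $O(t^{-1})$ and $O(t^{-2})$. Before $\tau$ we have $\tilde u\le C\zeta$, and so $\eta z+\tilde u^3\le C\zeta z$. Since $L$ commutes with $\tilde P$, (3.4) gives

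$$\frac{(v_t)_+}{1-\alpha^2\tilde d}=v_t+\alpha\xi\{\tilde PLv_t+O(\ell_t)\}+\alpha^2O^*(\ell_t),\qquad z_+^2=z^2\{1+\alpha\xi O(1)+\alpha^2O^*(1)\}.$$

The constants here are independent of $t$ and $\zeta$. Also $|\tilde PLv_t-tv_t|\le\vartheta t|v_t|$, because $L=I+o(1)$. Lemma 2.2 therefore applies, and the factor $1-\alpha^2\tilde d$ can only decrease $F_+$. Furthermore,

$$\int_0^3t^4|v_t|^\gamma dt\ge c\max_i\lambda_i^5|\tilde h_i|^\gamma\ge c\,|\tilde P^6\tilde h|^\gamma .$$

Integrating over $t$ and using (3.8), we get for small $\zeta$

$$E_kF_+-F\le\alpha^2\{-c|\tilde P^6\tilde h|^\gamma+C\zeta^\gamma z^\gamma\}\le\alpha^2\{-c_*z^\gamma+o(1)\,\tilde d^{49\gamma/48}\}.$$

We have $49\gamma/48>1$ and $F_0=o(1)$. So (3.7) and optional stopping yield

$$E\{F_\tau;\tau<\infty\}+E\,\alpha^2\sum_{k<\tau}z_k^\gamma=o(1).\tag{3.9}$$

*Step 4: conclusion.* Since $F\ge c\zeta^\gamma z^\gamma$, the last two exits in (3.6) have probability $o(1)$. The first has probability at most $p\eta$, by Doob's inequality. By (3.9) and the last line of (3.4),

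$$E\sup_{k\le\tau}|\hat x_k-\hat x_0|=o(\sqrt\alpha),$$

so the second exit also has probability $o(1)$.

On $\mathcal L_0$ we have $m_k\to\theta\in\mathcal B$. Outside an event of probability $o(1)$, $\mathcal L_0$ therefore implies

$$|\Gamma_0^\top\theta|\le C|x^*(\theta)-\hat x_0|=o(\sqrt\alpha).$$

But $\Gamma_0^\top\theta\sim\mathcal N(0,P_0)$ with $\|P_0\|=\alpha$. Hence $\mathrm{Prob}(\mathcal L_0)\to0$, a contradiction. □

### 3.3. Failure of optimisation

The last lemma links the location of the maximum to the estimation of $\theta$. It rests on the Jacobian factor familiar from the Kac–Rice formula.

**Lemma 3.6.** *Almost surely on $\{\theta\text{ regular},\ x_k\to x^*(\theta)\}$, the matrix $\Sigma_\infty$ annihilates $r$ and all its first and second partial derivatives at $x^*(\theta)$.*

*Proof.* Write $x=\lim x_k$ and $G=G(x)$. By (2.3), $\Sigma_\infty r(x)=0$. The set $\mathcal C_x$ of regular values with maximiser $x$ is open and convex in $\ker G^\top$. Since $x$ is $\mathcal F_\infty$-measurable, $\pi_\infty(\mathcal C_x)>0$ a.s. on our event. Thus $\pi_\infty$ is carried by $\ker G^\top$, and $\Sigma_\infty G=0$.

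Let $\pi_k^x$ be the normal law $\pi_k$ conditioned on the linear constraint $G^\top\theta=0$. The derivative of $x^*(\cdot)$ is $A^{-1}G^\top$. By the coarea formula, the law of $\theta$ given $\mathcal F_k$, regularity and $x^*(\theta)=x$ is proportional to

$$\det A(\theta)\,\mathbf 1_{\mathcal C_x}(\theta)\,\pi_k^x(d\theta).\tag{3.10}$$

By martingale convergence, this law tends weakly to the corresponding law given $\mathcal F_\infty$. On our event, that law is $\pi_\infty(\cdot\mid\mathcal C_x)$.

We now compute the limit directly. Put $J_k=\Sigma_kG(G^\top\Sigma_kG)^{-1/2}$. Since $\Sigma_\infty G=0$, we have $J_kJ_k^\top\preceq\Sigma_k-\Sigma_\infty\to0$. The law $\pi_k^x$ has covariance $\Sigma_k-J_kJ_k^\top$. Its mean is within $\|J_k\|\,|\Sigma_k^{-1/2}(m_k-\theta)|$ of $m_k$. The square of the last factor is $\chi^2_p$, so its lower limit is a.s. finite. Hence $\pi_k^x\to\pi_\infty$ along a subsequence.

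The support of $\pi_\infty$ is an affine space meeting the open convex set $\mathcal C_x$, so the relative boundary of $\mathcal C_x$ is $\pi_\infty$-null. We may therefore pass to the limit in (3.10). Comparing the two limits, $\det A$ is constant on a nonempty relatively open part of this support. On that part $A(\theta)=-\nabla_x^2f(\theta,x)$ is affine in $\theta$. As $\log\det$ is strictly concave, $A$ itself is constant there. This is the assertion about second derivatives. □

**Theorem 3.7.** *In Model L, assume that $H<\infty$. Almost surely on $\{\theta\text{ regular}\}$:*

*(i) $\Sigma_\infty\ne0$, $\lim m_k\ne\theta$ and $\lim E_kR_{k+1}>0$;*

*(ii) if $r$ and its first and second partial derivatives at $x^*(\theta)$ span $\mathbb R^p$, then $\lim R_k>0$.*

*Proof.* Take $\varepsilon$ from Lemma 3.5. By Lemmas 3.3–3.5, a.s. on $\mathcal L_n$ we have $\mathrm{Prob}(\mathcal L_n\mid\mathcal F_k)\le1-c(\varepsilon)/2$ infinitely often. By Lévy's zero–one law, $\mathcal L_n$ is null. If $\Sigma_\infty=0$ then $m_k\to\theta$, and the interiors of countably many balls $\mathcal B$ cover the regular set. So $\Sigma_\infty\ne0$. Then $\pi_\infty$ has no atom, and $m_\infty\ne\theta$.

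By (2.5), $E_kR_{k+1}\to E_\infty f^*(\theta)-V_\infty$. If this limit vanished, a cluster point $x$ of the design would be optimal on the whole support of $\pi_\infty$. Then $\Sigma_\infty\{r(x')-r(x)\}=0$ for all $x'$, and (2.3) would give $\Sigma_\infty=0$. This proves (i).

If $R_k\to0$, then $x_k\to x^*(\theta)$. Under the spanning condition, Lemma 3.6 gives $\Sigma_\infty=0$, which contradicts (i). □

### 3.4. Example 1

Consider the full quadratic surface in $q$ variables; Example 1 of [13] is the case $q=1$. The rank and spanning conditions hold automatically. Take $w_k=b^k$, with any $0<b<1$. For Lebesgue-almost every strictly concave surface whose vertex is interior to $\mathcal X$, the cumulative loss $\sum_{j\le k}R_j$ of an optimal strategy grows linearly with probability one.

## 4. EXTENSION TO A NONLINEAR SITUATION: BERNOULLI TRIALS

In Model B the posterior has no explicit recursion like (2.1), and we use integration by parts instead. The notation of Section 3 is dropped. Primes denote derivatives in $x$, and $\nabla$ acts on $\theta$. We write $\bar\theta$ for the true parameter, $x^*$ for $x^*(\bar\theta)$, and $f(x)$ for the function $f(\cdot,x)$. Moments without an index are taken under $\pi_k$.

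We work on the event $\mathcal E=\{x_k\to x^*\}$, which is to be proved null. Constants and $o(1)$ rates may depend on the sample path. Before applying a supermartingale argument, we use Egorov's theorem to restrict to a subevent of almost the same probability on which they are deterministic. We then stop the process when one of the estimates fails. This is legitimate because the estimates used are properties of the past, valid for both values of the next observation.

### 4.1. The posterior and the optimal strategy

Let $\bar x$ and $\bar y$ be the means of the first $k$ design points and observations. Put

$$S=1+\sum_{i\le k}(x_i-\bar x)^2,\qquad z=x_{k+1}-\bar x,\qquad\hat z=\hat x-\bar x,$$

$$U=f(\bar x)-\bar y,\qquad g=f'(\hat x),\qquad\mu=\mathrm{Var}\,g,\qquad T=E|\theta-E\theta|^2.$$

Then $Eg=0$ and $S_{k+1}-S_k=kz_k^2/(k+1)$. On $\mathcal E$ we have $S_k=o(k)$. Summation by parts shows that for each $\varepsilon>0$ there is $i_0$ with

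$$\sum_{i=i_0}^k(S_i/i)^2\le\varepsilon S_k\qquad\text{for all }k\ge i_0.\tag{4.1}$$

**Lemma 4.1.** *Almost surely on $\mathcal E$, $S_k\to\infty$, $\pi_\infty$ is the point mass at $\bar\theta$, and for large $k$*

$$T\le C\mu,\qquad cS^{-1}\le\mu\le CS^{-0.99},\tag{4.2}$$

$$z^\circ:=-E(gU)/\mu=O(S/k),\qquad E\{g(U-EU)^2\}=O(S^2/k^2).\tag{4.3}$$

*Moreover, uniformly in $x$ and over functions $\varphi$ bounded in $C^1$,*

$$\begin{aligned}\mathrm{Cov}\{g,f(x)\}&=\mu\big[x-\bar x-z^\circ+O\{|x-\bar x|(|x-\bar x|+|\hat z|)\}\big],\\ \mathrm{Cov}\{\varphi,f(x)\}&=O\{\mu(|x-\bar x|+S/k)\}.\end{aligned}\tag{4.4}$$

*Proof. Step 1: integration by parts.* Let $\Lambda_k$ be the log-likelihood, $u=\log\{f/(1-f)\}$ and $B=\sum_{i\le k}(x_i-\bar x)y_i$. We have

$$\nabla\Lambda_k=\sum_{i\le k}\{y_i-f(x_i)\}\nabla u(x_i)=-kU\nabla u(\bar x)+Q_k,$$

which defines $Q_k$. Taylor expansion about $\bar x$ shows that, in every $C^n$ norm,

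$$Q_k=O(S+|B|),\qquad Q_{k+1}-Q_k=O(|z_k|).\tag{4.5}$$

Put $\nu(\psi)=E_k(\psi/\pi)$. The mass $\nu(1)$ is a nonnegative martingale whose mean is the area of $\Theta$, so it is a.s. bounded. Let $N=\nabla u(\bar x)/|\nabla u(\bar x)|^2$. For smooth $\psi$ supported in $\Theta$, integrating $\mathrm{div}(\psi Ne^{\Lambda_k})$ gives

$$k\,\nu(\psi U)=\nu(\mathcal D\psi),\qquad\mathcal D\psi=\mathrm{div}(\psi N)+\psi N^\top Q_k.\tag{4.6}$$

In particular $EU=O\{(S+|B|)/k\}$. Now

$$B_{k+1}-B_k=\tfrac k{k+1}z_k\{y_{k+1}-p_k+EU+O(|z_k|)\}.$$

The martingale part has predictable variation at most $S$, so it is $O(S)$. Hence

$$|B_k|\le C(i_0)S_k+C\sum_{i_0\le i<k}|z_i|(S_i+|B_i|)/i.$$

By (4.1) and the Cauchy–Schwarz inequality, the sum is at most $\sqrt{2\varepsilon}\,S_k\max_{i<k}(1+|B_i|/S_i)$. Taking $\varepsilon$ small gives $B=O(S)$.

Thus $\nu(\psi U)=O(\|\psi\|_{C^1}S/k)$. Note that $N^\top\nabla U=\bar y(1-\bar y)+U(1-2\bar y-U)$. Applying (4.6) to $\pi gU$ and using $Eg=0$, we get

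$$kE(gU^2)=\nu\{U\mathcal D(\pi g)\}+E\{gU(1-2\bar y-U)\}=O(S^2/k).$$

The second assertion of (4.3) follows.

*Step 2: $S$ diverges.* Near $(\bar\theta,x^*)$, the gradients $\nabla f$ and $\nabla f'$ are independent and $\pi>0$. Fix a smooth cutoff $\chi\ge0$ with small support, equal to one near $\bar\theta$. For large $k$, define a vector field $N_1$, vanishing off that support, by

$$N_1^\top\nabla u(\bar x)=0,\qquad N_1^\top\nabla f'(\bar x)=\chi.$$

Integration by parts gives $E(N_1^\top\nabla\varphi)=-E(\varphi W)$, where $W=\mathrm{div}(\pi N_1)/\pi+N_1^\top Q_k$. Taking $\varphi=W$ yields $EW^2\le CS$. Taking $\varphi=\varepsilon\arctan[\{f'(\bar x)-t\}/\varepsilon]$ then yields

$$\pi_k\{\chi=1,\ |f'(\bar x)-t|\le\varepsilon\}\le C\varepsilon\sqrt S\qquad\text{for all }t\text{ and all }\varepsilon>0.\tag{4.7}$$

On $\mathcal E$, the value $\bar\theta$ is determined by $\lim x_k$ and $\lim\bar y_k$. It coincides there with an $\mathcal F_\infty$-measurable variable, so it is a.s. an atom of $\pi_\infty$. By (4.7), $S$ cannot be bounded.

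*Step 3: concentration.* For every polynomial $\varphi$, the covariances in (2.2) are square summable. They equal $z_k[\mathrm{Cov}_\infty\{\varphi,f'(x^*)\}+o(1)]+O(S/k)$. If the limiting covariance were nonzero, (4.1) would make $S$ bounded. So $f'(x^*)$ is constant under $\pi_\infty$, and so is $f(x^*)$ by (2.3). The assumptions of Model B force $\pi_\infty$ to be the point mass at $\bar\theta$. In particular $\hat x\to x^*$.

By these assumptions and compactness, $|\theta-\theta_1|$ is at most a constant times the distance between the values of $(f(\bar x),f'(\bar x))$ at $\theta$ and $\theta_1$, for all $\theta\in\Theta$ and all $\theta_1$ near $\bar\theta$. Therefore $T\le C\{\mathrm{Var}\,U+\mathrm{Var}f'(\bar x)\}$. Also (4.6) gives

$$|\mathrm{Cov}(\varphi,U)|\le C\{\|\varphi\|_{C^1}+S(T\,\mathrm{Var}\,\varphi)^{1/2}\}/k.\tag{4.8}$$

Hence $\mathrm{Var}\,U\le C/k+o(T)$, whereas $\mathrm{Var}f'(\bar x)\ge c/S$ by (4.7). So $T$, $\mathrm{Var}f'(\bar x)$ and $\mu$ are of the same order, and at least $c/S$. Now (4.8) gives $\mathrm{Cov}(\varphi,U)=O(\mu S/k)$. The bound on $z^\circ$ follows, and Taylor's formula gives (4.4).

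*Step 4: the upper bound on $\mu$.* The quantity $M_k=\int_{\mathcal X}\{\mathrm{Var}f'(x)+\mathrm{Var}f''(x)\}\,dx$ is of order $\mu$. Point evaluation is continuous on the Sobolev space $H^1(\mathcal X)$. So (2.2) and (4.4) give

$$E_kM_{k+1}\le M_k-cM_k^2b_k,\qquad b_k=\max\{z_k^2-C(S_k/k)^2,0\}.$$

By (4.1), $\tilde S_k=1+\sum_{i<k}b_i$ is of order $S_k$. With $a=0.99$,

$$E_k(\tilde S_{k+1}^aM_{k+1})\le\tilde S_k^aM_k+\tilde S_k^ab_k(aM_k/\tilde S_k-cM_k^2)\le\tilde S_k^aM_k+C\tilde S_k^{a-2}b_k.$$

The last term is summable, so $\tilde S_k^aM_k$ is bounded. □

Put $Y=(\hat z^2+S^2/k^2)^{1/2}$ and $\omega=Y+k^{-1/5}$. Both tend to zero on $\mathcal E$.

**Lemma 4.2.** *Almost surely on $\mathcal E$, $\ e:=x_{k+1}-\hat x=O(\mu|\hat z-z^\circ|+\omega Y)$.*

*Proof.* Put $F=f(\hat x)-Ef(\hat x)$ and $\epsilon=Y+k^{-2/5}$. By Azuma's inequality and the Borel–Cantelli lemma, the set of $\theta$ with $|\bar y-k^{-1}\sum_{i\le k}f(\theta,x_i)|>k^{-2/5}$ eventually has posterior probability at most $\exp(-k^{1/10})$. Off this exceptional set, $|U|+|F|\le C\epsilon$. Since $F=U-EU+O(|\hat z|)$, (4.3) and (4.4) give

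$$\varrho:=|E(gF)|+|E(gF^2)|+\epsilon^3=O(\mu|\hat z-z^\circ|+\omega Y).$$

It suffices to show that $e=O(\varrho)$.

Let $\delta_j=x_{k+j}-\hat x$ and $D_j=\sum_{1\le i\le j}|\delta_i|$. Choose $J=O\{\log(1/\epsilon)\}$ with $\beta^J\le\epsilon^6$. For $j\le J$, the likelihood of the next $j$ observations is proportional to

$$\exp\{\Psi(\theta)\}\prod_{i\le j}\{1+t_iF(\theta)\}.$$

Here the $t_i$ are bounded and do not depend on $\theta$, $\Psi$ has Lipschitz constant $O(D_j)$, and $\Psi$ is centred under $\pi_k$. This likelihood varies by at most a power of $k$, so the exceptional set is negligible. Elsewhere the product equals $1+o(1)$. More precisely, it equals $1+O(j)F+O(j^2)F^2+O(j^3\epsilon^3)$, with coefficients of $F$ and $F^2$ that do not depend on $\theta$.

Fix $L$. On $\{D_j\le L\}$, the posterior $\pi_{k+j}$ thus remains uniformly concentrated near $\bar\theta$, and

$$|E_{k+j}\,g|\le C_L(j^3\varrho+\sqrt T D_j).$$

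Since $x^*$ is the unique maximiser and is nondegenerate, on that event

$$E_{k+j}\{f(x)-f(\hat x)\}\le(x-\hat x)E_{k+j}\,g-2c(x-\hat x)^2\qquad\text{for all }x.$$

On the complementary event we use $1\le D_j^2/L^2$. In all cases,

$$E_{k+j}\{f(x_{k+j+1})-f(\hat x)\}\le-c\delta_{j+1}^2+C_Lj^6\varrho^2+(CL^{-2}+C_LT)D_j^2+C\,\mathbf 1_{j>J}.$$

Multiply by $w_{k+j+1}$, sum over $j\ge0$ and apply $E_k$. The left side is nonnegative by optimality. From $D_j^2\le2\sum_{i\le j}(j+1-i)^2\delta_i^2$ and (2.4),

$$\sum_jw_{k+j+1}D_j^2\le C\sum_iw_{k+i}\delta_i^2 .$$

Taking first $L$ and then $k$ large, we absorb the terms in $D_j^2$. What remains gives $w_{k+1}\delta_1^2\le Cw_{k+1}\varrho^2$. □

**Theorem 4.3.** *In Model B, assume that $H<\infty$. Then $\lim R_k>0$ almost surely.*

*Proof.* By Section 2.2 it suffices to show that $\mathcal E$ is null. Put $\alpha=\mu/\{-Ef''(\hat x)\}$, which is of order $\mu$. Solve $E_{k+1}f'(\hat x_{k+1})=0$ using (2.2), (4.4) and Lemma 4.2. This gives

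$$\hat z_+=\hat z-\frac{\hat z+e}{k+1}+\alpha\xi n+O(\mu^2Y|n|),\qquad n=\{1+o(1)\}(\hat z-z^\circ)+O(\omega Y),\tag{4.9}$$

where $n$ is $\mathcal F_k$-measurable. Also $e=o(Y)$ and $S_+-S=O(Y^2)$.

*Step 1: infinitely often,*

$$S\le k^{0.6}\quad\text{and}\quad|\hat z|\le S^{-0.6}.\tag{4.10}$$

Put $\ell=S/k$. Up to an error $o\{(k^{-1}+\mu^2)Y\}$, the pair $(\hat z_+,\ell_+)$ equals $\frac k{k+1}(\hat z+\alpha\xi n,\ \ell)$. Since $n=\{1+o(1)\}\hat z+O(\ell)$, Lemma 2.2 with $t=1$ gives

$$E_kY_+^\gamma\le\{1-\gamma/k+o(k^{-1}+\mu^2)\}(Y^\gamma-c\mu^2|\hat z|^\gamma+C\mu^2\ell^\gamma).$$

Suppose that (4.10) fails. If $S>k^{0.6}$, then $\mu^2=o(1/k)$ by (4.2). Otherwise $|\hat z|>k^{-0.36}$, so that $\ell=o(|\hat z|)$. In either case $(k^{0.9}Y)^\gamma$ satisfies the supermartingale inequality. If (4.10) failed for all large $k$, we would have $Y=O(k^{-0.9})$. Then $S$ would be bounded, contrary to Lemma 4.1.

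*Step 2: the offset $z^\circ$ moves slowly.* By (4.6), $-k\mu z^\circ=\nu_k(\psi_k)$, where $\psi_k=\mathcal D(\pi g)$ has $C^1$ norm $O(S)$. By (4.5) and (4.9), $\psi_{k+1}-\psi_k=O(SY)$ uniformly. By Bayes' formula and (4.6),

$$\nu_{k+1}(\psi_k)-\nu_k(\psi_k)=\xi\,\nu_k[\psi_k\{U-EU+O(Y)\}]=O(SY).$$

Also $\mu_+-\mu=O(\mu Y)$, by (2.2), (4.4) and $\hat x_+-\hat x=O(\mu Y)$. Hence

$$z^\circ_+-z^\circ=O(S^2Y/k).\tag{4.11}$$

*Step 3: the trap.* Let $k_0$ be the first time after a large fixed time at which (4.10) holds, and write $s=S_{k_0}$. Condition on $\mathcal F_{k_0}$, and stop when $S>2s$ or when an estimate fails. Define

$$\ell_k=s^{1.1}k^{-1.01},\qquad v_k=\begin{cases}\hat z_k,&k<s^{10},\\ \hat z_k-z_k^\circ,&k\ge s^{10}.\end{cases}$$

Before stopping,

$$Y\le C(|v|+s/k),\qquad\omega Y=o(|v|)+O(sk^{-6/5}),\qquad\mu^2\ge cs^{-2}\ge ck^{-6/5}.$$

- For $k<s^{10}$ we have $s/k\le\ell$. Hence $z^\circ=O(\ell)$ and $e/k=o(|v|/k)+O(\mu^2\ell)$.
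- For $k\ge s^{10}$ we have $s^2/k=o(\mu^2)$ and $s^3/k^2=O(\mu^2\ell)$. These control $(z^\circ+e)/k$ and (4.11).

In both ranges, (4.9) therefore takes the form

$$v_+=\{1+o(\mu^2)\}\Big\{1-\frac{1+o(1)}k\Big\}\Big(v+\alpha\xi[\{1+o(1)\}v+O(\ell)]+O(\alpha^2\ell)\Big).$$

The only exception is one extra jump of size $O(s^{-9})$, where the definition of $v$ changes. Put $Z=(v^2+\ell^2)^{\gamma/2}$. Since $\ell_k$ decreases, Lemma 2.2 gives, apart from that jump,

$$E_kZ_+\le Z-c\mu^2|v|^\gamma+C\mu^2\ell^\gamma.$$

By (4.10), $Z_{k_0}\le Cs^{-0.58}$. By (4.2) and $1.01\gamma>1$, we have $\sum\mu^2\ell^\gamma\le Cs^{-0.88}$. So, with conditional probability $1-O(s^{-0.03})$, both $\sup|v|^\gamma$ and $\sum\mu^2|v|^\gamma$ are at most $s^{-0.55}$ before stopping. In that case the total increase of $S$ is at most

$$C\sum(v^2+s^2/k^2)\le C(s^{0.9}+s^2/k_0)=o(s),$$

and $S$ does not double.

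On the Egorov subevent, however, no estimate fails and $S\to\infty$. As $s$ can be made arbitrarily large, that subevent is null. Hence so is $\mathcal E$. □

### 4.2. Example 2

Consider the dose–response curve of [13],

$$f(\theta,x)=\frac{\theta_1+\theta_2}{\theta_2}\,(1-e^{-x/\theta_1})\,e^{-x/\theta_2},\qquad\theta_1,\theta_2>0,$$

on a compact interval of positive doses in place of the grid used there. With $t=\theta_1/(\theta_1+\theta_2)$, its only stationary point is the nondegenerate maximum $x^*=-\theta_1\log t$, and $f^*=t^{t/(1-t)}$.

The derivative of $\log f^*$ in $t$ is $(\log t+1-t)/(1-t)^2<0$. Hence $\theta\mapsto(x^*,f^*)$ is a diffeomorphism, and $\nabla f\ne0$ at $x^*$. Elsewhere $\theta^\top\nabla f=-xf'\ne0$.

Model B therefore applies to any smooth prior that is positive almost everywhere on a compact support where the best dose is interior. Under any geometric discount, the success probability of the optimally chosen dose converges a.s. to a value strictly below the best attainable one.

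## 5. CONCLUSIONS AND FURTHER DEVELOPMENTS

For quadratic surfaces with an interior nondegenerate maximum, and for Model B, the event $\{\liminf R_k=0\}$ has probability one when $H=\infty$ and probability zero when $H<\infty$. The criterion is the same for normal and binary observations, and it does not depend on conjugacy of the prior. With a bounded effective horizon, no rule that finds the maximum in these models can solve (1.1) exactly. This applies in particular to the consistent penalised rule of [12, 13].

Two questions are left open. For linear models that violate the spanning condition, we have proved Theorem 3.7(i) but not that $\lim R_k>0$ a.s. Some coefficients may then stay uncertain, and Lemma 3.1 does not control the value of distant experiments on them. For Bernoulli trials, the proof requires two parameters and one design variable. A third parameter allows the slope at the maximum to be confounded with the curvature, and the argument for (4.2) no longer applies.
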